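# Tolerance of the Infinity Norm Based PCA Model to Unequal Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines, up to a relative error $O(1/n)$, how unequal the learning rates of the $n\ge3$ synapses may be in the continuous-time infinity norm rule for principal component analysis. Let the rates be constant and within a factor $1\pm\varepsilon$ of a common value. If $\varepsilon\le 2/\sqrt{n+4}$, then for every positive definite correlation matrix with a simple largest eigenvalue, almost every solution converges to a principal eigenvector. If $\varepsilon>2/\sqrt{n+2}$, there are rates and a correlation matrix for which a non-principal eigenvector is asymptotically stable. For odd $n$ it can be the minor component. For $n\ge4$ there are also examples in which the eigenvalue estimate has no limit from almost every initial vector. The corresponding tolerance of the 1-norm rule is asymptotic to $\sqrt{8/n}$, while the 2-norm rule tolerates all positive rates. To leading order, no norm invariant under permutations and sign changes is less tolerant than the infinity norm.**

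***Index Terms*— Principal component analysis; Infinity norm; Learning rate mismatch; Convergence; D-stability.**

## I. Introduction

A linear neuron with weight vector $w\in\mathbb R^n$ can perform principal component analysis (PCA) by balancing Hebbian growth against a decay term, as Oja showed [1]. Several later models take the decay from a norm of $w$. If $R$ is the correlation matrix of the input, the **2-norm rule** [2][3] is

$$\frac{dw}{dt}=Rw-\|w\|_2^2\,w, \tag{1}$$

and the **1-norm rule** [4] has $\|w\|_1$ in place of $\|w\|_2^2$. Liu, Xing and Nan [5] introduced the **$\infty$-norm rule**

$$\frac{dw}{dt}=Rw-\|w\|_\infty w, \tag{2}$$

in which $\|w\|_\infty$ also estimates the largest eigenvalue. They proved that almost every solution aligns with the principal eigenvector. They regard the continuous models as computationally equivalent, and recommend (2) for hardware because it is the simplest to build.

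Their proof uses the fact that all synapses learn at exactly the same rate. In a circuit, each weight has its own integrator and its own time constant. We therefore study

$$\frac{dw}{dt}=D\,[Rw-\sigma(w)w],\qquad \sigma(w)=N(w)^p, \tag{3}$$

where $N$ is a norm, $p\ge1$, and $D=\mathrm{diag}(d_1,\dots,d_n)$ with all $d_i>0$. The equilibria do not depend on $D$. The **mismatch** of the rates is

$$\delta(D)=\frac{d_{\max}-d_{\min}}{d_{\max}+d_{\min}}. \tag{4}$$

Call $R$ **admissible** if it is symmetric with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$, and denote its orthonormal eigenvectors by $S_1,\dots,S_n$. Call $D$ **reliable** if, for every admissible $R$, almost every solution of (3) converges to a nonzero multiple of $S_1$. The **tolerance** $\tau$ of a rule is the supremum of the $\varepsilon\le1$ such that every $D$ with $\delta(D)<\varepsilon$ is reliable. It measures how far the convergence theorem of [5] extends to unequal rates.

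Rule (1) is a gradient flow, and multiplication by $D$ only changes the metric. It is standard that such a change preserves linear stability when the Jacobian is symmetric; see [6] for a recent use in PCA. The Jacobian of (2) is in general not symmetric, so its stability under scaling is a question of D-stability [7].

The closest work is that of Bierkens and Ran [8]. Motivated by an eigenvector flow with Euclidean normalization, they studied rank one perturbations of singular M-matrices. They proved stability or D-stability in special cases and gave a counterexample in general. Synaptic crosstalk in Oja's rule has also been studied [9], but that imperfection moves the equilibria. We know of no earlier mismatch threshold for (2), and of no global convergence theorem for it with unequal rates.

The main result is that, for every $n\ge3$, the tolerance of the $\infty$-norm rule satisfies

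$$\frac{2}{\sqrt{n+4}}\le\tau_\infty\le\frac{2}{\sqrt{n+2}}. \tag{5}$$

The two bounds come from criteria that apply to any norm.

1) The lower bound uses a Lyapunov function built from the norm and the Rayleigh quotient. A separate argument excludes the other eigenvectors, including those at which the norm is not differentiable.
2) The upper bound uses a construction that stabilizes an eigenvector of any prescribed odd index $k\ge3$.

We also show that failure does not require close eigenvalues. For any fixed $\lambda_1>\lambda_2>\lambda_3>0$ and large $n$, a mismatch of order $n^{-1/2}$ makes the third eigenvector of a suitable $R$ stable.

## II. Convergence Analysis

Write $\|\cdot\|$ for the Euclidean norm, $\|x\|_D^2=x^TDx$, and $\rho(w)=w^TRw/\|w\|^2$. The standard basis is $e_1,\dots,e_n$, and $\mathbf 1$ is the vector of ones. For $\|u\|=1$, the set of normalized subgradients of $N$ is

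$$\mathcal L(u)=\{\ell:\ \ell^Tu=1,\ \ \ell^Tx\le N(x)/N(u)\text{ for all }x\}.$$

It is nonempty and convex. We call $(u,\ell)$ with $\ell\in\mathcal L(u)$ a *normal pair*. The normal pairs form a compact set.

Along any $C^1$ curve $w(t)\neq0$, the function $\sigma$ is locally Lipschitz, and for almost every $t$

$$\dot\sigma=p\,\sigma\,\frac{\ell^T\dot w}{\|w\|}\qquad\text{for all }\ell\in\mathcal L(u),\quad u=\frac{w}{\|w\|}. \tag{6}$$

Indeed, with $u$ and $\ell$ fixed at time $t$, the function $s\mapsto N(w(s))-N(u)\ell^Tw(s)$ has a minimum at $s=t$.

The analysis rests on the following condition on a normal pair and a number $b>0$:

$$\|u\|_{D^{-1}}\,\|u-b\ell\|_D<1+b. \tag{7}$$

The largest eigenvalue of $(xy^T+yx^T)/2$ is $(\|x\|\|y\|+x^Ty)/2$, which is the real form of Buzano's inequality. Take $x=D^{-1/2}u$ and $y=D^{1/2}(u-b\ell)$, so that $x^Ty=1-b$. Evaluating the quadratic form at $D^{1/2}g$ gives, for all $g\in\mathbb R^n$,

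$$\big[g-(u^Tg)(u-b\ell)\big]^TDg\ \ge\ \tfrac12\big(1+b-\|u\|_{D^{-1}}\|u-b\ell\|_D\big)\|g\|_D^2. \tag{8}$$

*Theorem 1:* Let $R$ be admissible. For every $w(0)\ne0$, equation (3) has a unique solution on $[0,\infty)$, and it stays in a compact subset of $\mathbb R^n\setminus\{0\}$. The nonzero equilibria are the eigenvectors $w$ of $R$ whose eigenvalue is $\sigma(w)$.

*Proof:* The right side of (3) is locally Lipschitz, and

$$\frac{d}{dt}\,w^TD^{-1}w=2(\rho-\sigma)\|w\|^2 .$$

Since $\lambda_n\le\rho\le\lambda_1$, this derivative is negative for large $w$ and positive for small nonzero $w$. The last statement holds because $D$ is invertible. ∎

*Theorem 2:* Suppose that one number $b>0$ satisfies (7) for all normal pairs. Then, for every admissible $R$, every nonzero solution of (3) converges exponentially to a nonzero equilibrium.

*Proof:* Put $a=2b/p$ and

$$V(w)=\frac{a}{a+1}\,\sigma^{a+1}-\sigma^a\rho. \tag{9}$$

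Let $u=w/\|w\|$ and $g=(R-\sigma I)u$. Then $\dot w=\|w\|Dg$ and $u^Tg=\rho-\sigma$. Differentiating $\rho$ and using (6), we get

$$\dot\rho=2[g-(u^Tg)u]^TDg,\qquad \dot\sigma=p\sigma\,\ell^TDg .$$

Hence, for almost every $t$,

$$\dot V=a\sigma^{a-1}(\sigma-\rho)\dot\sigma-\sigma^a\dot\rho=-2\sigma^a\big[g-(u^Tg)(u-b\ell)\big]^TDg\le-c_1\|g\|^2. \tag{10}$$

Here $c_1>0$ exists by (8), the compactness of the set of normal pairs, and Theorem 1.

As $V$ is bounded along the solution, $\|g\|^2$ is integrable. Since $g$ is Lipschitz in $t$, it tends to zero. The distance from $\sigma$ to the spectrum of $R$ is at most $\|g\|$. Thus $\sigma$ converges to an eigenvalue $\lambda$, and for large $t$

$$|\sigma-\lambda|\le\|g\|,\qquad \|(R-\lambda I)u\|\le2\|g\|.$$

Expanding $u$ in eigenvectors gives $|\rho-\lambda|\le4\|g\|^2/\Delta$, where $\Delta$ is the distance from $\lambda$ to the rest of the spectrum.

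Let $F(x)=\frac a{a+1}x^{a+1}-\lambda x^a$. Since $F'(\lambda)=0$,

$$V-F(\lambda)=F(\sigma)-F(\lambda)-\sigma^a(\rho-\lambda)=O(\|g\|^2).$$

Together with (10), this shows that $V$ decreases to $F(\lambda)$ exponentially. Finally,

$$\int_t^{t+1}\|g\|\,ds\le\left(\frac{V(w(t))-F(\lambda)}{c_1}\right)^{1/2},$$

so $\int_t^\infty\|\dot w\|\,ds$ decays exponentially. The limit of $w$ is nonzero and has $g=0$. ∎

The usual stable manifold theorem does not apply at a corner of the norm. The next proof uses instead an indefinite quadratic form, in the manner of Chetaev, which works for all subgradients at once.

*Theorem 3:* Let $R$ be admissible, let $w^*\ne0$ be an equilibrium with eigenvalue $\lambda<\lambda_1$, and put $u=w^*/\|w^*\|$. Suppose that some $b>0$ satisfies (7) for all $\ell\in\mathcal L(u)$. Then there is a closed ball $U$ about $w^*$ such that the initial vectors whose solutions stay in $U$ form a null set. Consequently, under the hypothesis of Theorem 2, $D$ is reliable.

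*Proof:* Put $A=\lambda I-R$ and $\kappa=p\lambda$, so that $Au=0$. For $\ell\in\mathcal L(u)$ define

$$J_\ell=-D(A+\kappa u\ell^T),\qquad P=A+\frac\kappa b\,uu^T,\qquad H_0=DPD. \tag{11}$$

Given $z\in\mathbb R^n$, let $g=PDz$. Then $u^Tg=(\kappa/b)u^TDz$ and $ADz=g-(u^Tg)u$. Therefore

$$H_0z=Dg,\qquad J_\ell^Tz=-\big[g-(u^Tg)(u-b\ell)\big].$$

There are thus constants $c_2,c_3>0$, independent of $z$ and $\ell$, with

$$z^TJ_\ell H_0z\le-c_2\|g\|^2,\qquad \|J_\ell^Tz\|\le c_3\|g\|,\qquad |z^TH_0z|\le c_3\|g\|^2 .$$

The first inequality follows from (8). The last follows by diagonalizing $P$, and holds even if $P$ is singular.

Set $\alpha=c_2/(2c_3)$ and $H=H_0+\nu I$. For small $\nu>0$,

$$z^T(J_\ell-\alpha I)Hz\le-\frac{c_2}2\|g\|^2+\nu c_3\|g\|\|z\|-\alpha\nu\|z\|^2\le-\frac{\alpha\nu}2\|z\|^2 .$$

Since $S_1^TPS_1=\lambda-\lambda_1<0$, we can also take $\nu$ so small that $H$ is invertible and has a negative eigenvalue. Let $Q(x)=x^TH^{-1}x$. Substituting $x=Hz$ gives a constant $c_4>0$ such that

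$$x^TH^{-1}J_\ell x\le\alpha Q(x)-c_4\|x\|^2\qquad\text{for all }x\text{ and all }\ell\in\mathcal L(u). \tag{12}$$

Now let $w$ and $\tilde w$ be two solutions that stay in $U$, and put $x=w-\tilde w$. Then

$$\dot x=D\big[(R-\sigma(w)I)x-(\sigma(w)-\sigma(\tilde w))\tilde w\big].$$

Integrate (6) along the segment from $\tilde w$ to $w$. By compactness of the set of normal pairs, the integrand is within $o(1)\|x\|$ of the interval $\{\kappa\ell^Tx/\|w^*\|:\ell\in\mathcal L(u)\}$. Here $o(1)$ tends to zero uniformly with the radius of $U$. The same is then true of the integral $\sigma(w)-\sigma(\tilde w)$.

So at each time $\|\dot x-J_\ell x\|\le o(1)\|x\|$ for some $\ell\in\mathcal L(u)$. If $U$ is small enough, (12) yields

$$\frac{d}{dt}Q(x)\le2\alpha Q(x).$$

If $Q(x(0))<0$, then $Q(x(t))\to-\infty$, which is impossible in $U$. Fix a vector on which $Q$ is negative. The closed set of initial vectors whose solutions stay in $U$ meets every line parallel to this vector at most once. It is null by Fubini's theorem.

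For the last statement, cover the compact set of nonzero non-principal equilibria by the interiors of finitely many such balls. A solution converging to one of these equilibria stays in one of the balls from some integer time on. The flow maps have locally Lipschitz inverses, so preimages of null sets are null. Theorem 2 now shows that $D$ is reliable. ∎

To state the opposite criterion, associate with a normal pair the numbers

$$r=\frac1{u^TD^{-1}u},\qquad h=\ell^TDu,\qquad X=\|u\|_D^2-r,\qquad Y=\|\ell\|_D^2-r.$$

Both $X$ and $Y$ are nonnegative by the Cauchy–Schwarz inequality. Squaring shows that (7) is equivalent to

$$X+b^2Y<2b(h+r). \tag{13}$$

No $b$ satisfies (13) if $XY>(h+r)^2$. The next theorem turns this obstruction into counterexamples.

*Theorem 4:* Suppose that $N$ is differentiable at a unit vector $u$, and that its normal pair satisfies

$$h>0,\qquad XY>(h+r)^2. \tag{14}$$

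Let $k$ be odd with $3\le k\le n$.

1) There is an admissible $R$ with $S_1=u$ for which the Jacobian at the principal equilibria has $k-1$ positive eigenvalues and $n-k+1$ negative ones.
2) There is an admissible $R$ with $S_k=u$ and $\lambda_k$ simple for which the equilibria along $S_k$ are asymptotically stable. In particular, $D$ is not reliable.

*Proof:* We take $R=p^{-1}I-A$, where $A$ is small and symmetric and $Au=0$. The Jacobian at the equilibria along $u$ is $J=-D(A+u\ell^T)$. It is similar to

$$-\big(D^{1/2}AD^{1/2}+(D^{1/2}u)(D^{1/2}\ell)^T\big). \tag{15}$$

The unit vector $f_0=\sqrt r\,D^{-1/2}u$ has inner product $\sqrt r$ with both $D^{1/2}u$ and $D^{1/2}\ell$. The projections $\hat u,\hat\ell$ of these two vectors onto $f_0^\perp$ therefore satisfy

$$\|\hat u\|^2=X,\qquad\|\hat\ell\|^2=Y,\qquad\hat u^T\hat\ell=h-r .$$

We first choose a basis of $f_0^\perp$. Define $r_0,\dots,r_{k-1}$ through their partial sums $t_j=r_0+\dots+r_j$:

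$$t_0=r,\qquad t_j=(-1)^j\eta\quad(1\le j\le k-2),\qquad t_{k-1}=h .$$

For $\eta>0$ these sums alternate in sign, because $k$ is odd. By (14), we can fix $\eta$ so small that

$$\sum_{j=1}^{k-1}|r_j|=h+r+2(k-2)\eta<\sqrt{XY}.$$

Define $x,y\in\mathbb R^{n-1}$ by $x_1=\zeta\sqrt{|r_1|}$, $x_j=\sqrt{|r_j|}$ for $2\le j<k$, and $y_j=r_j/x_j$ for $1\le j<k$, with all other entries zero. Then $x^Ty=h-r$. The product $\|x\|\|y\|$ equals $\sum_{j\ge1}|r_j|$ at $\zeta=1$ and tends to infinity with $\zeta$. Choose $\zeta$ so that it equals $\sqrt{XY}$.

After scaling $x$ and $y$ by reciprocal factors, they have the same Gram matrix as $\hat u,\hat\ell$. Hence they are the coordinate vectors of $\hat u,\hat\ell$ in some orthonormal basis $f_1,\dots,f_{n-1}$ of $f_0^\perp$.

Next put $\mu_0=0$, $\mu_j=L^{2j}$ for $1\le j<k$, and

$$G(z)=\sum_{j=0}^{k-1}\frac{r_j}{z+\mu_j}.$$

At $z_j=L^{2j+1}$ we have $z_jG(z_j)\to t_j$ as $L\to\infty$. Fix $L$ so large that $G(z_0),\dots,G(z_{k-1})$ alternate in sign. For small $\theta\neq0$, define $A$ by

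$$D^{1/2}AD^{1/2}=\theta\sum_{j=1}^{k-1}\mu_jf_jf_j^T+|\theta|\sum_{j=k}^{n-1}f_jf_j^T. \tag{16}$$

The kernel of $A$ is spanned by $u$.

The matrix (15) has the eigenvalue $-|\theta|$ on $f_k,\dots,f_{n-1}$. On the span of $f_0,\dots,f_{k-1}$, the determinant formula for a rank one update shows that $\theta z$ is an eigenvalue whenever $z>0$ and $G(z)=-\theta$. For small $|\theta|$, this equation has $k-1$ distinct roots in $(z_0,z_{k-1})$. So $k-1$ eigenvalues have the sign of $\theta$. By the trace, the remaining eigenvalue is $-h+O(\theta)<0$.

If $\theta>0$, then $A$ is positive semidefinite and $u=S_1$, which proves 1).

If $\theta<0$, all eigenvalues of $J$ are negative, so the equilibria are asymptotically stable. By Sylvester's law of inertia, $A$ has exactly $k-1$ negative eigenvalues, so $u=S_k$. An arbitrarily small change of $A$ on $u^\perp$ makes $\lambda_1$ simple and preserves stability. This proves 2). ∎

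The restriction to odd $k$ in 2) is necessary. At a differentiable equilibrium with a simple eigenvalue $\lambda_k$,

$$\det(-J)=p\lambda_k\det D\prod_{j\ne k}(\lambda_k-\lambda_j).$$

This is negative for even $k$, so $J$ then has a positive eigenvalue.

We can now prove (5).

*Theorem 5:* Let $N=\|\cdot\|_\infty$ and $n\ge3$.

1) If $\delta(D)\le2/\sqrt{n+4}$, then $D$ is reliable, and for every admissible $R$ every nonzero solution converges exponentially.
2) The conclusions of Theorem 4 hold, for a suitable $u$, whenever some index $i$ satisfies
$$\Big(\sum_{j\ne i}d_j\Big)\Big(\sum_{j\ne i}d_j^{-1}\Big)>(n+1)^2. \tag{17}$$
For every $\varepsilon\in(2/\sqrt{n+2},1)$ there is such a $D$ with $\delta(D)=\varepsilon$.
3) If $n\ge4$, then for every such $\varepsilon$ there are $D$ with $\delta(D)=\varepsilon$ and an admissible $R$ for which $\|w(t)\|_\infty$ has no limit for almost every $w(0)$.

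*Proof:* 1) The set $\mathcal L(u)$ is the convex hull of the vectors $e_i/u_i$ with $|u_i|=\|u\|_\infty$. These indices satisfy $u_i^2\ge1/n$. With $b=2/n$, each coordinate of $u-b\ell$ is therefore the corresponding coordinate of $u$ times a number in $[-1,1]$. The Kantorovich inequality [10] gives

$$\|u\|_{D^{-1}}\|u-b\ell\|_D\le\|u\|_{D^{-1}}\|u\|_D\le\frac{d_{\max}+d_{\min}}{2\sqrt{d_{\max}d_{\min}}}=\frac1{\sqrt{1-\delta(D)^2}}.$$

The right side is at most $\sqrt{1+4/n}<1+b$. Theorems 2 and 3 apply.

2) After relabelling and rescaling time, assume $i=1$ and $d_1=1$. Let $u$ be the unit vector along $(1,\beta,\dots,\beta)^T$, with $0<\beta<1$. The norm is linear near $u$, and $\ell=e_1/u_1$. Writing $T_m=\beta^2\sum_{j\ge2}d_j^m$, we have

$$h=1,\qquad r=\frac{1+T_0}{1+T_{-1}},\qquad \|u\|_D^2=\frac{1+T_1}{1+T_0},\qquad\|\ell\|_D^2=1+T_0 .$$

Consequently

$$XY-(h+r)^2=\frac{T_1T_{-1}-(T_0+2)^2}{1+T_{-1}}.$$

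By (17), this is positive for $\beta$ close to $1$, so Theorem 4 applies.

Now give $m_+=\lceil(n-1)/2\rceil$ of the rates $d_2,\dots,d_n$ the value $1+\varepsilon$, and the other $m_-=\lfloor(n-1)/2\rfloor$ the value $1-\varepsilon$. The left side of (17) is

$$(n-1)^2+\frac{4m_+m_-\varepsilon^2}{1-\varepsilon^2}\ \ge\ (n-1)^2+\frac{n(n-2)\varepsilon^2}{1-\varepsilon^2}.$$

This exceeds $(n+1)^2$ when $\varepsilon^2>4/(n+2)$.

3) Use the same $D$ and $u$, and the construction of Theorem 4 with $k=3$ and $\theta>0$. Let $W$ be spanned by $e_1$ and the indicator vectors of the two groups of rates. It is invariant under $D$ and contains $u,\ell,f_0,\hat u,\hat\ell$. The vectors $\hat u,\hat\ell$ are independent, since $\sqrt{XY}>|h-r|$. Hence $W=\mathrm{span}(f_0,f_1,f_2)$, and $A$ and $J$ preserve both $W$ and $W^\perp$.

We may thus replace $A$ on $W^\perp$ by any small positive definite matrix, and the principal equilibria remain hyperbolic and unstable. Since $m_+\ge2$, there is a vector $v=(e_i-e_j)/\sqrt2\in W^\perp$ with $d_i=d_j$. Choose the replacement so that $S_2=v$ and $\lambda_2$ is simple. Then

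$$\frac d{dt}\,v^Tw=d_i(\lambda_2-\sigma)\,v^Tw. \tag{18}$$

Suppose that $v^Tw(0)\ne0$ and $\sigma(w(t))\to\bar\sigma$. Boundedness and (18) give $\bar\sigma\ge\lambda_2$. The $\omega$-limit set consists of nonzero solutions of $\dot w=D(R-\bar\sigma I)w$ that are bounded on the whole real line. These are constant, because the matrix is similar to a symmetric one. Hence $\bar\sigma\in\{\lambda_1,\lambda_2\}$. As the $\omega$-limit set is connected, $w(t)$ converges to one of the four equilibria along $S_1$ or $S_2$.

The field is smooth near the principal equilibria, so they attract only a null set by the stable manifold theorem. At the unit vector $v$, condition (7) holds with $b=1$, because its left side is $\|v-\ell\|\le1$ for all $\ell\in\mathcal L(v)$. The same holds at $-v$. By Theorem 3, the equilibria along $S_2$ also attract only a null set. ∎

The examples of Theorem 4 have nearly equal eigenvalues. At the cost of a constant factor in the mismatch, the stable direction can carry an arbitrarily small fraction of the largest variance.

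*Theorem 6:* Let $N=\|\cdot\|_\infty$ and $p=1$, and fix $\lambda_1>\lambda_2>\lambda_3>0$. There is a constant $C$ with the following property. For every sufficiently large $n$, there are $D$ with $\delta(D)\le C/\sqrt n$ and an admissible $R$ with these three largest eigenvalues such that the equilibria along $S_3$ are asymptotically stable.

*Proof:* Put $\mu_j=\lambda_3-\lambda_j$. If necessary, append distinct numbers $\lambda_4>\dots>\lambda_K$ in $(0,\lambda_3/2)$ until $T=\lambda_3+\sum_j\mu_j>0$. Here and below $j$ ranges over $\{1,\dots,K\}\setminus\{3\}$.

Let $\Pi(z)=\prod_j(z+\mu_j)$. Exactly two $\mu_j$ are negative, so $\Pi(0)>0$. Choose $\gamma>0$ so that

$$\chi(z)=(z+T/K)^{K-2}(z^2+2Tz/K+\gamma)$$

satisfies $\chi(0)=\lambda_3\Pi(0)$. All roots of $\chi$ have negative real part. The polynomial $\chi(z)-(z+\lambda_3)\Pi(z)$ has degree at most $K-2$ and vanishes at $0$. It is nonzero because $\Pi$ has positive roots. Partial fractions give

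$$\chi(z)=\Pi(z)\Big[z+\lambda_3+\lambda_3z\sum_j\frac{r_j}{z+\mu_j}\Big],\qquad\sum_jr_j=0,\qquad L:=\sum_j|r_j|>0. \tag{19}$$

Let $m=\lfloor(n-1)/2\rfloor$. Let $E$ be diagonal with $E_{11}=0$, with $m$ entries equal to $1$ and $m$ equal to $-1$, and with any remaining entry zero. Put $s=(2m)^{-1/2}$, $c=\sqrt{1-s^2}$ and

$$u=se_1+cs\,E^2\mathbf 1,\qquad y=ce_1-s^2E^2\mathbf 1,\qquad q=sE\mathbf 1. \tag{20}$$

These vectors are orthonormal and span an $E$-invariant subspace, and $Eu=cq$. The first coordinate of $u$ is strictly the largest, so $\ell=e_1/s=u+(c/s)y$.

Enlarge this subspace to an $E$-invariant subspace $W$ of dimension $K$. Set $S_3=u$, and choose an orthonormal basis $(S_j)$ of $W\cap u^\perp$ with

$$y^TS_j=\sqrt{|r_j|/L},\qquad q^TS_j=\mathrm{sgn}(r_j)\sqrt{|r_j|/L}.$$

This is possible because the two coefficient vectors are orthonormal by (19). Let $R$ have the eigenvalues $\lambda_1,\dots,\lambda_K$ on $S_1,\dots,S_K$ and the eigenvalue $\lambda_K/2$ on $W^\perp$. Let $D=I+LsE$, so that $\delta(D)=Ls=O(n^{-1/2})$.

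The Jacobian at the equilibria along $u$ is $J=-DM$, where $M=\lambda_3I-R+\lambda_3u\ell^T$. On $W^\perp$ it is a negative multiple of $D$. On $W$ use the basis consisting of $u/s$ and the $S_j$. We have

$$M(u/s)=\lambda_3\,u/s,\qquad MS_j=\mu_jS_j+\lambda_3c\,(y^TS_j)\,u/s,$$

$$D(u/s)=u/s+Lc\,q,\qquad DS_j=S_j+O(s),$$

where the last error is $O(s)$ in the coordinates of this basis as well. As $n\to\infty$, the matrix of $-J$ on $W$ therefore tends to

$$\begin{bmatrix}0&0\\0&\mathrm{diag}(\mu_j)\end{bmatrix}+\lambda_3\begin{bmatrix}1\\(Lq^TS_j)_j\end{bmatrix}\begin{bmatrix}1\\(y^TS_j)_j\end{bmatrix}^T .$$

Since $L(q^TS_j)(y^TS_j)=r_j$, the characteristic polynomial of $J$ on $W$ tends to $\chi$ by (19). So all eigenvalues of $J$ have negative real part for large $n$. ∎

Finally we compare the infinity norm with other norms. Call a norm *symmetric* if it is invariant under permutations and sign changes of the coordinates.

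*Theorem 7:* Let $n\ge3$. For the Euclidean norm every $D$ is reliable. Every symmetric norm has $\tau\ge2/(\sqrt n+4)$. The tolerance of the 1-norm rule satisfies

$$\frac{\sqrt8}{\sqrt n+6}\le\tau_1\le\frac{\sqrt8}{\sqrt{n+6}}. \tag{21}$$

*Proof:* For the Euclidean norm $\ell=u$, and (7) holds with $b=1$.

Let $N$ be symmetric, and rescale time so that all $|d_i-1|\le\varepsilon$, where $0<\varepsilon<1$. For every signed permutation matrix $\Sigma$ we have $|\ell^T\Sigma u|\le1=\ell^Tu$. Single sign changes give $\ell_iu_i\ge0$, and averaging $(\ell^T\Sigma u)^2$ over $\Sigma$ gives $\|\ell\|^2\le n$. In particular $h,r\ge1-\varepsilon$. Also $Y\le(1+\varepsilon)\|\ell\|^2$, and

$$X=\min_t\sum_i\frac{(d_i-t)^2u_i^2}{d_i}\le\frac{\mathrm{Var}(d)}{1-\varepsilon},$$

where the variance is taken with weights $u_i^2$. The variance is convex in $d$, so it is largest at a vertex of $[1-\varepsilon,1+\varepsilon]^n$. There it equals $\varepsilon^2x^2$, where $x=2\sqrt{\omega(1-\omega)}\in[0,1]$ and $\omega$ is the sum of $u_i^2$ over some set of indices. Thus (13) follows from

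$$\varepsilon^2x^2+b^2\|\ell\|^2<4b(1-\varepsilon)^2. \tag{22}$$

With $b=2(1-\varepsilon)^2/n$, this holds whenever $\varepsilon\sqrt n<2(1-\varepsilon)^2$. That covers all $\varepsilon\le2/(\sqrt n+4)$.

For the 1-norm, $\|u\|_1^2\ge(\sqrt\omega+\sqrt{1-\omega})^2=1+x$, so $\|\ell\|^2\le n/(1+x)$. After this substitution the left side of (22) is convex in $x$, and it suffices to check $x=0$ and $x=1$. If $\varepsilon\sqrt n<\sqrt8(1-\varepsilon)^2$, both cases hold for $b$ slightly below $4(1-\varepsilon)^2/n$. This gives the lower bound in (21).

For the upper bound take $D=\mathrm{diag}(1+\varepsilon,1-\varepsilon,1,\dots,1)$. Let $u$ have positive coordinates and tend to $(e_1+e_2)/\sqrt2$. Then $\ell\to\mathbf 1/\sqrt2$, and

$$h\to1,\qquad r\to1-\varepsilon^2,\qquad X\to\varepsilon^2,\qquad Y\to n/2-1+\varepsilon^2 .$$

Hence $XY-(h+r)^2\to\varepsilon^2(n+6)/2-4$. Theorem 4 applies when $\varepsilon^2>8/(n+6)$. ∎

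## III. Numerical Example

The following example uses exact calculation rather than simulation. Take the $\infty$-norm rule with $n=10001$. By (5), its tolerance lies between $1.9995\%$ and $1.9998\%$.

Let $u,y,q$ be as in (20), so that $s=0.01$, and let $D=I+\varepsilon E$. Give $R$ the eigenvalue $5$ on $(y-q)/\sqrt2$ and the eigenvalue $1$ on the orthogonal complement of $u,y,q$. Assign the eigenvalues $4$ and $6$ to $u$ and $(y+q)/\sqrt2$ in either order.

Let $\lambda$ be the eigenvalue of $u$, and put $\beta=(\lambda-5)/2$. On the complement, the Jacobian at the equilibria along $u$ is $-(\lambda-1)D$, which is stable. In the basis $u,y,q$ it is

$$-\begin{bmatrix}1&0&\varepsilon c\\0&1&-\varepsilon s\\\varepsilon c&-\varepsilon s&1\end{bmatrix}\begin{bmatrix}\lambda&\lambda c/s&0\\0&3\beta&\beta\\0&\beta&3\beta\end{bmatrix},$$

with characteristic polynomial

$$z^3+(\lambda+6\beta-2\beta\varepsilon s)z^2+\big[2(1-\varepsilon^2s^2)+6\lambda\beta-\lambda\beta\varepsilon(s+s^{-1})\big]z+2\lambda(1-\varepsilon^2).$$

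Take $\varepsilon=0.1$. For $\lambda=6$ the polynomial is

$$z^3+8.999z^2-10.003002z+11.88 .$$

It has a negative coefficient, so the principal equilibria are unstable. For $\lambda=4$ it is

$$z^3+1.001z^2+10.001998z+7.92 .$$

Its coefficients are positive and $1.001\times10.001998>7.92$, so the equilibria are asymptotically stable by the Routh–Hurwitz criterion. From an open set of initial vectors, the neuron then converges to the third eigenvector and reports the eigenvalue $4$ instead of $6$.

## IV. Conclusion

The convergence theorem for the continuous $\infty$-norm rule extends to unequal learning rates up to a mismatch of $(2+O(1/n))/\sqrt n$, and no further. The three norm based rules are therefore not equivalent once the rates differ. The 2-norm rule tolerates every mismatch, the 1-norm rule about $\sqrt{8/n}$, and the $\infty$-norm rule about $\sqrt{4/n}$, which to leading order is the least possible for a symmetric norm.

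Unreliable rates are common in high dimension. If the $d_i$ are drawn independently from a fixed nonconstant distribution on a compact subset of $(0,\infty)$, then $\mathbb E[d_i]\,\mathbb E[d_i^{-1}]>1$. By the law of large numbers, (17) holds with probability tending to one.

The counterexamples choose $R$ after $D$, and we have not estimated the size of the wrong basins of attraction. All results concern the averaged equation (3), not the sample-by-sample recursion. The exact value of $\tau_\infty$ between the two bounds in (5) remains open.
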